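\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{a4wide}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\def\eproof{\mbox{\ }\hfill$\square$}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Robust Rational Inattention with General Costs]{Distributionally Robust Rational Inattention\\ with General Information Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a rationally inattentive decision maker whose prior over finitely many states ranges over a $\phi$-divergence ball, with the cost of information evaluated at the adverse prior. For Shannon costs, Melo (2026) shows that her max--min problem equals a finite-dimensional concave program. We determine the costs for which this is true. Among finite, continuous, convex, and strictly Blackwell-monotone costs, and for any single ball, a dual of that form is exact in every finite decision problem if and only if the cost of each experiment is concave in the prior on that ball. The same condition is necessary and sufficient for a saddle point to exist in every such problem. No smoothness or separability is assumed. We extend the characterization to multiplier preferences. We also show that, for smooth divergences and differentiable costs of bounded curvature, a modified program is exact for almost all payoffs once the radius is small enough. For Tsallis costs of order $q$ on $m\ge4$ states, the dual is exact for all balls and all payoffs precisely when $q_m\le q\le1$, where $1-q_m\sim2/\log^2m$. For each rational $q>0$ other than $1$, computing the robust value under likelihood-ratio bounds is NP-hard when the numbers of states and actions vary and the accuracy is given in binary.
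\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In models of Rational Inattention (RI), a decision maker (DM) pays for the information on which she acts \citep{Sims2003}. With a known prior and Shannon costs, her problem reduces to maximizing the expectation of a concave statewise payoff $H(x,\theta)$ \citep{MM2015}. \citet{HMX2025} and \citet{Melo2026} let her doubt the prior. In the latter's Distributionally Robust Rational Inattention (DRO-RI) model, the prior is chosen adversely from a $\phi$-divergence ball of radius $\rho$ around a benchmark $\mu$. The main theorem of that paper expresses the robust value as the value of the concave program
\begin{equation}\label{dual}
\sup_{x\in X,\ \lambda>0,\ \eta\in\RR}\left\{-\eta-\rho\lambda-\lambda\EE_\mu\left[\phi^*\!\left(\frac{-H(x,\theta)-\eta}{\lambda}\right)\right]\right\},
\end{equation}
where $X$ is the simplex of unconditional choice probabilities. It follows that the robust DM acts like an ordinary RI agent who holds one worst-case prior.
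\smallskip

That theorem allows any divergence, but only one information cost. Many other costs are now in use, because Shannon's misses observed responses to incentives and to the similarity of states \citep{HW2021,CDL2022,BDP2026}. Most of them depend on the prior, so the adversary changes the price of information together with the odds. This paper asks for which costs the duality survives.
\smallskip

Our first contribution answers the question for finite, continuous costs that are convex in the experiment and strictly increasing in the Blackwell order (Theorem~\ref{main}). Fix any one ball. A program of the form (\ref{dual}) is exact in every finite decision problem if and only if the cost is concave in the prior on that ball. If concavity fails, there is a decision problem in which no robust choice rule is optimal under any of its own worst-case priors. Sufficiency contains the theorem of \citet{Melo2026}, covers neighborhood-based costs among others, and follows from standard tools. Necessity is the main work. It uses neither differentiability nor posterior separability, and it does not vary the ball.
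\smallskip

Our second contribution concerns costs that are not concave in the prior. For the same class of costs, multiplier preferences admit a saddle point in every decision problem exactly when the cost minus the penalty is concave (Theorem~\ref{multiplier}). When the curvature of the cost is bounded by a multiple of that of the divergence, we obtain a concave program for the constrained model with an explicit error bound. Under smoothness conditions and for almost all payoffs, the error is zero at all sufficiently small radii (Theorem~\ref{small}).
\smallskip

Our third contribution applies these results to Tsallis costs, whose order $q=1$ is the Shannon case. With $m\ge4$ states, the orders that are concave in the prior form an explicit interval $[q_m,1]$ of length asymptotic to $2/\log^2m$ (Proposition~\ref{tsallis}). Hence Shannon's is the only member of this family for which the duality holds for every number of states. For each rational order $q\ne1$ and one fixed divergence, we also show that computing the robust value to an accuracy given in binary is NP-hard (Theorem~\ref{hard}).

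\subsection{Related literature}

The closest work is \citet{Melo2026}, whose framework we adopt. Besides the Shannon theorem, that paper treats statewise divergence costs under a multiplier penalty. \citet{HMX2025} combine Shannon costs with a Kullback--Leibler penalty. The costs in both papers are concave in the prior, and neither paper gives a converse. The duality for $\phi$-divergence balls is due to \citet{BenTal2013}. For a known prior, \citet{BDP2026} develop duality for a broad class of costs. \citet{DMR2022} discuss what it means for a cost to depend on the prior.
\smallskip

Concavity in the prior is not a new condition. \citet{MAS2023} use it in recasting RI as a choice from an enlarged, ``learning-proof'' menu, and the set in (\ref{Xset}) below is a version of their menu. \citet{MX2024} impose a related concavity condition in dynamic RI. What we add is that the condition is forced by exact robust duality.
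\smallskip

In optimization, \citet{SK2002} and \citet{Aigner2026} study when a robust problem reduces to a single stochastic one, and \citet{Mosconi2012} characterizes when a minimax equality survives perturbations in one variable. The first step of our converse is a perturbation argument of that kind. The later steps use the Blackwell order, together with a Bernstein-polynomial argument in the spirit of \citet{Jewett1963}. Theorem~\ref{small} uses the known idea that a small ball or a strong penalty restores convexity \citep{Polyak2001,SND2018}. Theorem~\ref{hard} builds on the classical encoding of number problems as nonconvex programs \citep{Sahni1974}.
\smallskip

Section~\ref{s2} sets out the model, and Section~\ref{s3} states the characterization. Section~\ref{s4} contains the two extensions. Section~\ref{s5} treats Tsallis costs, and Section~\ref{s6} lists open questions. The proofs are in Appendix~\ref{Proofs}.

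\section{The RI model with general costs}\label{s2}

The state space $\Theta$ has $m\ge2$ elements. Products and quotients of vectors in $\RR^\Theta$ are taken entry by entry, $\one_S$ is the indicator of $S\subseteq\Theta$, and $\one\triangleq\one_\Theta$. An \emph{experiment} with a finite signal set $A$ is a family $P=(p_a)_{a\in A}$ in $[0,1]^\Theta$ with $\sum_ap_a=\one$. We write $\cP(A)$ for the set of these. An experiment is \emph{uninformative} if every $p_a$ is constant. A \emph{garbling} of $P$ is obtained by passing its signal through a stochastic matrix that does not depend on the state \citep{Blackwell1953}. The cost of $P$ under the prior $\nu\in\Delta(\Theta)$ is $C(P,\nu)$.

\begin{assumption}[Information costs]\label{Acost}
For each finite $A$, the cost $C$ is finite and continuous on $\cP(A)\times\Delta(\Theta)$ and convex in $P$. Uninformative experiments cost zero, and $C(Q,\nu)\le C(P,\nu)$ whenever $Q$ is a garbling of $P$.
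\end{assumption}

The next assumption is used only in the converse results.

\begin{assumption}[Strict monotonicity]\label{Astrict}
If $\nu$ has full support, $Q$ is a garbling of $P$, and $P$ is not a garbling of $Q$, then $C(Q,\nu)<C(P,\nu)$.
\end{assumption}

By Jensen's inequality, both assumptions hold if $C$ is the expected increase, from prior to posterior, of a continuous and strictly convex function on $\Delta(\Theta)$.
\smallskip

A \emph{decision problem} is a finite action set $A$, of any size, with payoff vectors $u_a\in\RR^\Theta$. A choice rule is an experiment $P\in\cP(A)$. Its net payoff and the RI value under the prior $\nu$ are
\[
F(P,\nu)\triangleq\sum_{a\in A}\langle u_a,\nu p_a\rangle-C(P,\nu),\qquad V(\nu)\triangleq\max_{P\in\cP(A)}F(P,\nu).
\]

\subsection{The robust problem}

For a nonempty, compact, convex set $\cB\subseteq\Delta(\Theta)$, the robust value is
\begin{equation}\label{robust}
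\upsilon^\star\triangleq\max_{P\in\cP(A)}\min_{\nu\in\cB}F(P,\nu).
\end{equation}
A \emph{saddle point on $\cB$} is a pair $(P^\star,\nu^\star)$ such that $P^\star$ maximizes $F(\cdot,\nu^\star)$ and $\nu^\star$ minimizes $F(P^\star,\cdot)$ on $\cB$. We always have $\upsilon^\star\le\min_\cB V$, with equality if and only if a saddle point exists. In that case, optimality conditions for a known prior, such as those for consideration sets \citep{CDL2019}, apply to the robust rule at $\nu^\star$.

In general, the cost must be modified before the two optimizations can be exchanged. Let $\widehat C(P,\cdot)$ be the smallest concave function on $\cB$ lying above $C(P,\cdot)$, and put
\[
W(\nu)\triangleq\max_{P\in\cP(A)}\Big\{\sum_{a\in A}\langle u_a,\nu p_a\rangle-\widehat C(P,\nu)\Big\}.
\]

\begin{proposition}\label{envelope}
Suppose $C$ is continuous on $\cP(A)\times\cB$ and convex in $P$. Then $\widehat C$ is continuous and convex in $P$, the function $W\le V$ is convex and lower semicontinuous, and $\upsilon^\star=\min_\cB W$.
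\end{proposition}

\section{Exact Duality in the DRO-RI Model}\label{s3}

\subsection{Uncertainty sets and reduced forms}

\begin{assumption}[Divergence]\label{Aphi}
The function $\phi:[0,\infty)\to\RR\cup\{+\infty\}$ is convex and lower semicontinuous with $\phi(1)=0$, the benchmark $\mu$ has full support, and $\rho>0$.
\end{assumption}

These are the hypotheses of \citet[Thm.~1]{Melo2026}. Write $\phi^*(s)\triangleq\sup_{t\ge0}\{st-\phi(t)\}$ and
\[
I(\nu)\triangleq\sum_{\theta}\mu(\theta)\phi\!\left(\frac{\nu(\theta)}{\mu(\theta)}\right),\qquad \cB_\rho\triangleq\{\nu\in\Delta(\Theta):I(\nu)\le\rho\}.
\]
The ball $\cB_\rho$ is compact and convex, and it contains $\mu$. The function $I$ is continuous on it, because a closed convex function of one variable is continuous on its domain. From now on $\cB=\cB_\rho$ in (\ref{robust}). For $h\in\RR^\Theta$, $\lambda>0$, and $\eta\in\RR$, let
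\[
\cL_\rho(h,\lambda,\eta)\triangleq-\eta-\rho\lambda-\lambda\EE_\mu\left[\phi^*\!\left(\frac{-h(\theta)-\eta}{\lambda}\right)\right].
\]
The following definition isolates the role that $H$ plays in (\ref{dual}).

\begin{definition}\label{reduced}
A \emph{reduced form} of a decision problem on a set $\cD\subseteq\Delta(\Theta)$ is a convex subset $X$ of a Euclidean space together with a function $H:X\times\Theta\to\RR$, concave in $x$, such that $V(\nu)=\sup_{x\in X}\EE_\nu[H(x,\theta)]$ for all $\nu\in\cD$.
\end{definition}

\begin{lemma}\label{phidual}
Let Assumption~\ref{Aphi} hold, let $X$ be nonempty and convex, and let $H$ be concave in $x$. Then the objective $\cL_\rho(H(x,\cdot),\lambda,\eta)$ of (\ref{dual}) is jointly concave in $(x,\lambda,\eta)$, and its supremum equals $\min_{\nu\in\cB_\rho}\sup_{x\in X}\EE_\nu[H(x,\theta)]$.
\end{lemma}

To construct reduced forms, we collect the payoff vectors that some choice rule matches at every prior in $\cD$. For $f:\cP(A)\times\cD\to\RR$, put
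\begin{equation}\label{Xset}
X(f,\cD)\triangleq\bigcup_{P\in\cP(A)}\big\{x\in\RR^\Theta:\ \EE_\nu[x]\le f(P,\nu)\text{ for all }\nu\in\cD\big\}.
\end{equation}

\begin{lemma}\label{menu}
Let $\cD\subseteq\Delta(\Theta)$ be compact and convex, and let $f$ be continuous, concave in $P$, and convex in $\nu$. Then $X(f,\cD)$ is convex, and $\sup_{x\in X(f,\cD)}\EE_\nu[x]=\max_Pf(P,\nu)$ for all $\nu\in\cD$.
\end{lemma}

\subsection{The characterization}

A function of $(P,\nu)$ is \emph{prior-concave on $\cD$} if it is concave in $\nu\in\cD$ for every experiment $P$.

\begin{theorem}\label{main}
Let Assumptions~\ref{Acost} and~\ref{Aphi} hold, and fix the ball $\cB_\rho$. Consider the statements:
\begin{enumerate}
\item[(i)] $C$ is prior-concave on $\cB_\rho$.
\item[(ii)] Every decision problem has a reduced form $(X,H)$ on $\cB_\rho$ for which $\upsilon^\star$ equals the value of the concave program (\ref{dual}).
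\item[(iii)] Every decision problem has a saddle point on $\cB_\rho$.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). Under Assumption~\ref{Astrict}, all three are equivalent.

Moreover, under (i), program (\ref{dual}) has value $\upsilon^\star$ for every reduced form on $\cB_\rho$. If $C$ is prior-concave on a compact convex set $\cD\supseteq\cB_\rho$, one such form is $X=X(F,\cD)$ with $H(x,\theta)=x(\theta)$.
\end{theorem}

When $\cD=\Delta(\Theta)$, the set $X$ does not depend on $(\phi,\mu,\rho)$, so one feasible set serves all uncertainty sets. The program then has $m+2$ variables. It also delivers choice rules. If $(x,\lambda,\eta)$ is $\varepsilon$-optimal and $P$ is a rule that places $x$ in (\ref{Xset}), then
\[
\min_{\nu\in\cB_\rho}F(P,\nu)\ge\min_{\nu\in\cB_\rho}\EE_\nu[x]\ge\cL_\rho(x,\lambda,\eta)\ge\upsilon^\star-\varepsilon .
\]

\begin{example}[Shannon costs]
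Let $C$ be $\xi>0$ times mutual information, which is prior-concave. By \citet{MM2015}, a reduced form is given by $X=\Delta(A)$ and $H(x,\theta)=\xi\log\sum_ax_ae^{u_a(\theta)/\xi}$. Theorem~\ref{main} then yields the dual of \citet[Thm.~1]{Melo2026}. We take a supremum over $\lambda>0$ so that no convention is needed at $\lambda=0$.
\end{example}

\begin{example}[Other prior-concave costs]
A neighborhood-based cost of \citet{HW2021} has the form $\sum_S\xi_S\,\nu(S)\,C_1(P,\nu(\cdot\mid S))$, where $\xi_S\ge0$ and $C_1$ is mutual information. It satisfies Assumption~\ref{Acost}. Each term is the perspective of a concave function, so (i) holds on every ball. Statement (i) also holds for any cost that is an infimum of linear functions of $\nu$. This includes prior-independent costs and the Csisz\'ar information studied by \citet{BDP2026}, so the dual is exact for these whenever Assumption~\ref{Acost} holds.
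\end{example}

\subsection{Why concavity is needed}

We describe the converse informally. When $C$ is not prior-concave, Nature can raise the expected cost by drawing the prior at random. If saddle points always exist, then along Nature's best lottery the DM gains nothing from being told which prior was drawn. That announcement is itself a signal about the state. We can therefore add to her menu all actions that condition on the announcement, without raising her value.

Repeating the argument supplies more and more such signals. In the limit they reveal some event $S$, and the DM can splice any action on $S$ with any action off $S$. Information about $S$ alone is then worthless to her. A DM for whom information is strictly costly would not buy it, and the proof constructs decision problems in which she does.

\section{Multiplier Preferences and Small Radii}\label{s4}

\subsection{A penalty formulation}

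For $\zeta\ge0$, consider
\[
\upsilon^\star_\zeta\triangleq\max_{P\in\cP(A)}\min_{\nu\in\cB_\rho}\{F(P,\nu)+\zeta I(\nu)\}.
\]
If $\phi$ is finite and $\rho$ is large, then $\cB_\rho=\Delta(\Theta)$. This is the multiplier model, which \citet{HMX2025} study with Shannon costs and the Kullback--Leibler divergence.

\begin{theorem}\label{multiplier}
Let Assumptions~\ref{Acost} and~\ref{Aphi} hold, and let $\zeta\ge0$. If $C-\zeta I$ is prior-concave on $\cB_\rho$, then in every decision problem $F+\zeta I$ has a saddle point on $\cB_\rho$, and
\[
\upsilon^\star_\zeta=\sup\big\{\cL_\rho(x,\lambda,\eta):\ x\in X(F+\zeta I,\cB_\rho),\ \lambda>0,\ \eta\in\RR\big\}.
\]
Conversely, if Assumption~\ref{Astrict} holds and $F+\zeta I$ has a saddle point on $\cB_\rho$ in every decision problem, then $C-\zeta I$ is prior-concave on $\cB_\rho$.
\end{theorem}

\subsection{Costs of bounded curvature}

Theorem~\ref{main} fixes the radius and varies the payoffs. We now fix the payoffs and vary the radius, writing $\upsilon^\star(\rho)$ for the value of (\ref{robust}). Call $\phi$ \emph{regular} if it is finite and twice continuously differentiable near $1$, with $\phi''(1)>0$.

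\begin{theorem}\label{small}
Let Assumptions~\ref{Acost} and~\ref{Aphi} hold. Suppose that $C-\kappa I$ is prior-concave on $\cB_{\bar\rho}$ for some $\kappa\ge0$ and $\bar\rho>0$. Given a decision problem, let $\nu^\circ$ minimize $V+\kappa I$ on $\cB_{\bar\rho}$, and put $\rho_0\triangleq I(\nu^\circ)$. For $0<\rho\le\bar\rho$, the value of the concave program
\[
D(\rho)\triangleq\sup\big\{\cL_\rho(x,\lambda,\eta)-\kappa\rho:\ x\in X(F+\kappa I,\cB_{\bar\rho}),\ \lambda>0,\ \eta\in\RR\big\}
\]
satisfies
\begin{equation}\label{sandwich}
D(\rho)\le\upsilon^\star(\rho)\le\min_{\cB_\rho}V\le D(\rho)+\kappa(\rho-\rho_0)_+ .
\end{equation}
In particular, for $\rho\le\rho_0$ the program is exact and a saddle point exists. If in addition $\phi$ is regular and each $C(P,\cdot)$ is differentiable at $\mu$, then for every $A$ we have $\rho_0>0$ for Lebesgue-almost all payoffs $(u_a)_{a\in A}$.
\end{theorem}

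The threshold $\rho_0$ depends on the payoffs. Under Assumption~\ref{Astrict}, Theorem~\ref{main} shows that no positive threshold works for all decision problems unless $C$ is prior-concave on some ball around $\mu$.

\section{Application: Tsallis Costs}\label{s5}

For $y\in\RR^\Theta_+$, write $|y|\triangleq\sum_\theta y(\theta)$. For $q>0$ with $q\ne1$, define
\[
G_q(y)\triangleq\frac{|y|^{1-q}\sum_\theta y(\theta)^q-|y|}{q-1},\qquad C_q(P,\nu)\triangleq\sum_aG_q(\nu p_a)-G_q(\nu),
\]
with $G_q(0)=0$. The limit $q\to1$ gives mutual information $C_1$. The cost $C_q$ is the expected reduction in Tsallis entropy \citep[see][]{CDL2022}. It satisfies Assumptions~\ref{Acost} and~\ref{Astrict}, since $G_q$ is continuous and strictly convex on $\Delta(\Theta)$.

\subsection{Exact thresholds}

\begin{proposition}\label{tsallis}
\begin{enumerate}
\item[(a)] If $q>1$ and $m\ge3$, then $C_q$ is not prior-concave on any convex set with nonempty interior in $\Delta(\Theta)$.
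\item[(b)] If $m\ge4$, then $C_q$ is prior-concave on $\Delta(\Theta)$ if and only if $q_m\le q\le1$, where $q_m$ is the unique solution in $(0,1)$ of
\begin{equation}\label{threshold}
\max_{\nu\in\Delta(\Theta)}\Big(\sum_\theta\nu(\theta)^q\Big)\Big(\sum_\theta\nu(\theta)^{2-q}\Big)=\frac{q(3-q)^2}{2(1+q)}.
\end{equation}
Moreover, $(1-q_m)\log^2m\to2$ as $m\to\infty$.
\item[(c)] If $m\ge3$ and $I$ is the Kullback--Leibler divergence, then $C_2-\zeta I$ is prior-concave on $\Delta(\Theta)$ if and only if $\zeta\ge1$.
\item[(d)] If $q>0$ and $\phi$ is regular, then $C_q$ satisfies all the hypotheses of Theorem~\ref{small} for some $\kappa$ and $\bar\rho$.
\end{enumerate}
\end{proposition}

The simplex is itself a Kullback--Leibler ball. So by (b) and Theorem~\ref{main}, for $m\ge4$ the dual is exact for all balls and all decision problems precisely when $q\in[q_m,1]$. By (a), for $q>1$ and $m\ge3$, every ball with nonempty interior, however small, admits a decision problem without a saddle point. By (c) and Theorem~\ref{multiplier}, for $m\ge3$ the Kullback--Leibler multiplier model with quadratic cost $\xi C_2$ has a saddle point in every decision problem if and only if $\zeta\ge\xi$.

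\subsection{Computational hardness}

Theorem~\ref{main} rules out programs of one form. The next result applies to any method of computation. Let $\phi$ be $0$ on $[1/2,3/2]$ and $+\infty$ elsewhere, so that
\begin{equation}\label{box}
\cB_\rho=\{\nu\in\Delta(\Theta):\mu/2\le\nu\le3\mu/2\}.
\end{equation}

\begin{theorem}\label{hard}
Fix a rational $q>0$ with $q\ne1$, the cost $C_q$, and the uncertainty set (\ref{box}). Given $\Theta$, $A$, and rational $\mu$, $(u_a)$, and $\varepsilon>0$ written in binary, it is NP-hard to compute $\upsilon^\star$ to within $\varepsilon$.
\end{theorem}

With a known prior, the problem is a concave maximization for every $q$. The theorem does not exclude algorithms whose running time is polynomial in $1/\varepsilon$.

\section{Final Remarks}\label{s6}

Under Assumptions~\ref{Acost}--\ref{Aphi}, the property of mutual information that makes robust duality exact is its concavity in the prior, and no weaker property works for all payoffs. Three questions are left open. Our converse uses decision problems with arbitrarily many actions, and we do not know how many suffice. Costs that take the value $+\infty$ are not covered. Finally, Theorem~\ref{hard} concerns one polyhedral ball, and we have not determined the complexity of the Kullback--Leibler case.

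\appendix
\section{Proofs}\label{Proofs}

We use the minimax theorem in the following form \citep{Fan1953}. If $X$ is convex, $\cB$ is compact and convex, and $f:X\times\cB\to\RR$ is concave in $x$ and convex and lower semicontinuous in $\nu$, then $\sup_x\min_\nu f=\min_\nu\sup_xf$.

A \emph{lottery with mean $\nu$} is a family $(\tau_i,\nu_i)_{i=1}^m$ with $\tau_i\ge0$, $\sum_i\tau_i=1$, $\nu_i\in\cB$, and $\sum_i\tau_i\nu_i=\nu$. If $f$ is continuous on $\cB$, its largest convex minorant is
\[
\vex f(\nu)=\min\sum_i\tau_if(\nu_i),
\]
where the minimum is over lotteries with mean $\nu$ \citep[Cor.~17.1.5]{R1970}. By compactness, $\vex f$ is lower semicontinuous. It has the same minimum as $f$, and the operation $\vex$ commutes with adding a linear function.

\subsection{Proof of Proposition \ref{envelope}}

We have $\widehat C(P,\nu)=\max\sum_i\tau_iC(P,\nu_i)$ over lotteries with mean $\nu$. This is convex in $P$, and it is continuous in $P$ because $C$ is uniformly continuous. The objective defining $W$ is $\vex F(P,\cdot)$, which is concave in $P$ and convex and lower semicontinuous in $\nu$. Hence $W$ is convex and lower semicontinuous, and $W\le V$. By the minimax theorem, $\upsilon^\star=\max_P\min_\cB\vex F(P,\cdot)=\min_\cB W$.\eproof

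\subsection{Proof of Lemma \ref{phidual}}

The argument is that of \citet{BenTal2013} and \citet{Melo2026}. Fix $h\in\RR^\Theta$, and let
\[
\pi(r,s)\triangleq\inf\{\langle h,\nu\rangle:\nu\in\RR^\Theta_+,\ I(\nu)\le\rho+r,\ \langle\one,\nu\rangle=1+s\}.
\]
This function is convex and proper, and it is lower semicontinuous by compactness. So it equals its biconjugate at $0$:
\[
\min_{\nu\in\cB_\rho}\EE_\nu[h]=\sup_{\lambda\ge0,\,\eta}\ \inf_{\nu\ge0,\ I(\nu)<\infty}\big\{\langle h,\nu\rangle+\lambda(I(\nu)-\rho)+\eta(\langle\one,\nu\rangle-1)\big\}.
\]
For $\lambda>0$, minimizing state by state shows that the infimum is $\cL_\rho(h,\lambda,\eta)$. The infimum is concave in $(\lambda,\eta)$, and it is finite for $\lambda=1$ and large $\eta$. Restricting to $\lambda>0$ therefore leaves the supremum unchanged.

Now take $h=H(x,\cdot)$, take the supremum over $x$, and apply the minimax theorem. Joint concavity holds because $\lambda\phi^*(s/\lambda)$ is convex in $(s,\lambda)$ and nondecreasing in $s$, while $-H(x,\theta)-\eta$ is convex.\eproof

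\subsection{Proof of Lemma \ref{menu}}

Since $f$ is concave in $P$, the pairs $(P,x)$ satisfying the inequalities in (\ref{Xset}) form a convex set, and $X(f,\cD)$ is its projection. Each $f(P,\cdot)$ is the supremum of its affine minorants on $\cD$, and every affine function on $\Delta(\Theta)$ has the form $\nu\mapsto\EE_\nu[x]$. Taking the supremum over $P$ gives the identity.\eproof

\subsection{Proof of Theorems \ref{main} and \ref{multiplier}}

Suppose $C-\zeta I$ is prior-concave on $\cB_\rho$. The minimax theorem gives $\upsilon^\star_\zeta=\min_{\cB_\rho}(V+\zeta I)$. Both sides are attained, so a saddle point exists. Lemmas~\ref{phidual} and~\ref{menu} then give the formula in Theorem~\ref{multiplier}.

By Lemma~\ref{phidual}, program (\ref{dual}) has value $\min_{\cB_\rho}V$ for every reduced form on $\cB_\rho$. Thus (ii) implies (iii). Under (i), this value is $\upsilon^\star$ by the case $\zeta=0$ above, and Lemma~\ref{menu} supplies the stated reduced forms. This proves that (i) implies (ii), and also the last part of Theorem~\ref{main}.
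\smallskip

It remains to prove the converse in Theorem~\ref{multiplier}, whose case $\zeta=0$ says that (iii) implies (i). Let Assumption~\ref{Astrict} hold, and suppose that $F+\zeta I$ has a saddle point on $\cB=\cB_\rho$ in every decision problem. Put $\Gamma\triangleq C-\zeta I$, and let $\widehat\Gamma$ be its concave envelope in $\nu\in\cB$. Garbling does not increase $\Gamma$. By the lottery formula, it does not increase $\widehat\Gamma$ either.

For a compact set $M\subset\RR^\Theta$, write $\sigma_M(y)\triangleq\max_{v\in M}\langle v,y\rangle$. For finite $M$, let $V_M$ and $W_M$ be the functions $V$ and $W$ of Section~\ref{s2} for a decision problem whose set of payoff vectors is $M$, with $\Gamma$ in place of $C$. Replacing each signal by a best action is a garbling, so
\begin{equation}\label{VW}
\begin{aligned}
V_M(\nu)&=\max_Q\Big\{\sum_b\sigma_M(\nu Q_b)-\Gamma(Q,\nu)\Big\},\\
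W_M(\nu)&=\max_Q\Big\{\sum_b\sigma_M(\nu Q_b)-\widehat\Gamma(Q,\nu)\Big\},
\end{aligned}
\end{equation}
where $Q=(Q_b)$ ranges over all experiments.
\smallskip

\emph{Step 1 ($W_M=\vex V_M$ for every finite $M$).} Adding $g\in\RR^\Theta$ to every payoff vector adds $\langle g,\nu\rangle$ to $V_M$ and to $W_M$. The shifted problem has a saddle point. By Proposition~\ref{envelope}, applied to $\Gamma$,
\[
\min_{\nu\in\cB}\{W_M(\nu)+\langle g,\nu\rangle\}=\min_{\nu\in\cB}\{V_M(\nu)+\langle g,\nu\rangle\}=\min_{\nu\in\cB}\{\vex V_M(\nu)+\langle g,\nu\rangle\}.
\]
Thus the closed convex functions $W_M$ and $\vex V_M$ have the same conjugate, and so they coincide.
\smallskip

For the rest of the proof, fix a full-support prior $\bar\nu\in\cB$.
\smallskip

\emph{Step 2 (splicing).} We claim that if $W_M(\bar\nu)<V_M(\bar\nu)$, then there are an event $\emptyset\ne S\subsetneq\Theta$ and a compact convex set $\bar M\supseteq M$ such that
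\begin{align}
\sum_b\sigma_{\bar M}(\bar\nu Q_b)-\widehat\Gamma(Q,\bar\nu)&\le W_M(\bar\nu)&&\text{for every experiment }Q,\label{nogain}\\
\sigma_{\bar M}(\one_Sy)+\sigma_{\bar M}(\one_{S^c}y)&=\sigma_{\bar M}(y)&&\text{for every }y\in\RR^\Theta.\label{splice}
\end{align}

Set $M_0\triangleq M$. Given a finite set $M_k$, Step~1 provides a lottery $(\tau_i^k,\nu_i^k)$ with mean $\bar\nu$ such that $\sum_i\tau_i^kV_{M_k}(\nu_i^k)=W_{M_k}(\bar\nu)$. The vectors $w_i^k\triangleq\tau_i^k\nu_i^k/\bar\nu$ are nonnegative and sum to $\one$. Define
\[
M_{k+1}\triangleq\Big\{\sum_{i=1}^mw_i^kv_i:\ v_1,\ldots,v_m\in M_k\Big\}.
\]
This is a finite set containing $M_k$, and $\sigma_{M_{k+1}}(\bar\nu Q_b)=\sum_i\tau_i^k\sigma_{M_k}(\nu_i^kQ_b)$. Also $\widehat\Gamma(Q,\bar\nu)\ge\sum_i\tau_i^k\Gamma(Q,\nu_i^k)$. By (\ref{VW}),
\[
W_{M_{k+1}}(\bar\nu)\le\sum_i\tau_i^kV_{M_k}(\nu_i^k)=W_{M_k}(\bar\nu).
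\]
The reverse inequality follows from $M_k\subseteq M_{k+1}$, so $W_{M_k}(\bar\nu)=W_M(\bar\nu)$ for all $k$. Every $M_k$ lies in the smallest box containing $M$. Let $\bar M$ be the closed convex hull of $\bigcup_kM_k$. Then $\sigma_{M_k}\uparrow\sigma_{\bar M}$, which gives (\ref{nogain}).

Along a subsequence, the lotteries converge to a lottery $(\tau_i,\nu_i)$. Since $V_M\le V_{M_k}$, we have $\sum_i\tau_i^kV_M(\nu_i^k)\le W_M(\bar\nu)$ for every $k$. As $V_M$ is continuous,
\[
\sum_i\tau_iV_M(\nu_i)\le W_M(\bar\nu)<V_M(\bar\nu).
\]
So some $i$ has $\tau_i>0$ and $\nu_i\ne\bar\nu$. The vector $w\triangleq\tau_i\nu_i/\bar\nu\in[0,1]^\Theta$ is then not constant.

If $v,v'\in M_j$ and $k\ge j$, then $w_i^kv+(\one-w_i^k)v'\in M_{k+1}$. In the limit, $wv+(\one-w)v'\in\bar M$. This expression is linear in the pair $(v,v')$, so the inclusion extends to all $v,v'\in\bar M$. By induction on $N$ and Pascal's rule,
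\[
\sum_{j=0}^N\binom Njw^j(\one-w)^{N-j}v_j\in\bar M\qquad\text{for all }v_0,\ldots,v_N\in\bar M.
\]
Choose $s$ strictly between the smallest and largest entries of $w$ and different from every entry, and let $S\triangleq\{\theta:w(\theta)>s\}$. Take $v_j=v$ for $j>sN$ and $v_j=v'$ otherwise. By the law of large numbers, the sum tends to $\one_Sv+\one_{S^c}v'$. This vector therefore lies in $\bar M$ for all $v,v'\in\bar M$. That gives ``$\le$'' in (\ref{splice}), and ``$\ge$'' is subadditivity.
\smallskip

\emph{Step 3 (test experiments).} Fix an informative experiment $Q^0$ with strictly positive entries. For each $\emptyset\ne S\subsetneq\Theta$, let $Q^S$ be the binary experiment
\[
Q^S_1=\tfrac23\one_S+\tfrac13\one_{S^c},\qquad Q^S_2=\tfrac13\one_S+\tfrac23\one_{S^c}.
\]
Let $J$ consist of the index $0$ and all these events. Put $T\triangleq\{t\in\RR^J_+:\sum_jt_j\le1\}$, with interior $T^\circ$. For $t\in T$, let $P(t)$ be the experiment with signals
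\[
p_{(j,b)}(t)=t_jQ^j_b,\qquad p_\ast(t)=\Big(1-\sum_jt_j\Big)\one.
\]
Its signal set $A$ is fixed, it is affine in $t$, and its entries are positive on $T^\circ$. Define
\[
c(t)\triangleq\Gamma(P(t),\bar\nu)+\zeta I(\bar\nu)=C(P(t),\bar\nu),\qquad \hat c(t)\triangleq\widehat\Gamma(P(t),\bar\nu)+\zeta I(\bar\nu).
\]
These functions are convex and continuous on $T$, and $c\le\hat c$. Both vanish at $0$, because $\Gamma(P(0),\cdot)=-\zeta I$ is concave.

Lowering $t_j$ is a garbling, so both functions are nondecreasing. This garbling cannot be reversed, since it strictly lowers the mutual information $C_1(P(t),\bar\nu)=\sum_jt_jC_1(Q^j,\bar\nu)$. By Assumption~\ref{Astrict}, $c$ is strictly increasing in each coordinate. On $T^\circ$, therefore, all subgradients of $\hat c$ are nonnegative and all subgradients of $c$ are strictly positive. We claim:
\begin{equation}\label{key}
\text{if $t\in T^\circ$ and $y\in\partial\hat c(t)$ is strictly positive, then $\hat c(t)=c(t)$ and $y\in\partial c(t)$.}
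\end{equation}

The range of $P(\cdot)$ meets the relative interior of $\cP(A)$. By the chain rule for subdifferentials \citep[Thm.~23.9]{R1970}, there is thus a subgradient $z=(z_a)$ of $\widehat\Gamma(\cdot,\bar\nu)$ at $P(t)$ such that $\langle z,P(t')-P(t)\rangle=\langle y,t'-t\rangle$ for all $t'$. Put $u_a\triangleq z_a/\bar\nu$ and $M\triangleq\{u_a:a\in A\}$. The subgradient inequality says that
\begin{equation}\label{attain}
W_M(\bar\nu)=\sum_a\langle u_a,\bar\nu p_a(t)\rangle-\widehat\Gamma(P(t),\bar\nu).
\end{equation}

Suppose $W_M(\bar\nu)<V_M(\bar\nu)$, and take $S$ and $\bar M$ from Step~2. Each $u_a$ lies in $\bar M$, so comparing (\ref{attain}) with (\ref{nogain}) at $Q=P(t)$ gives $\langle u_a,\bar\nu p_a(t)\rangle=\sigma_{\bar M}(\bar\nu p_a(t))$ for every $a$. Divide these identities by the positive weights $t_S$ and $1-\sum_jt_j$. Then
\begin{align*}
y_S&=\langle u_{(S,1)},\bar\nu Q^S_1\rangle+\langle u_{(S,2)},\bar\nu Q^S_2\rangle-\langle u_\ast,\bar\nu\rangle\\
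&=\sigma_{\bar M}(\bar\nu Q^S_1)+\sigma_{\bar M}(\bar\nu Q^S_2)-\sigma_{\bar M}(\bar\nu)=0,
\end{align*}
where the last equality follows from (\ref{splice}) and homogeneity. This contradicts $y_S>0$.

Hence $W_M(\bar\nu)=V_M(\bar\nu)$. Every $P(t')$ is feasible in the problem defining $V_M(\bar\nu)$, so (\ref{attain}) yields
\[
\langle y,t'\rangle-c(t')\le\langle y,t\rangle-\hat c(t)\qquad\text{for all }t'\in T.
\]
Taking $t'=t$ gives $\hat c(t)=c(t)$. The inequality then says that $y\in\partial c(t)$, which proves (\ref{key}).
\smallskip

\emph{Step 4 (connectedness).} The set $Z\triangleq\{t\in T^\circ:\hat c(t)=c(t)\}$ is closed in $T^\circ$. We show that it is nonempty and open.

On the face $\sum_jt_j=1$ we have $\hat c\ge c\ge c_0$ for some $c_0>0$. Near $0$ there is a point of $T^\circ$ at which $\hat c<c_0$. For small $\varepsilon>0$, the function $\hat c(t)-\varepsilon\sum_j\log t_j$ therefore attains its minimum over $T$ at some $t\in T^\circ$. There, $(\varepsilon/t_j)_j\in\partial\hat c(t)$, so $t\in Z$ by (\ref{key}).

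Next let $t\in Z$, and choose $y'\in\partial c(t)$. It is strictly positive, and it belongs to $\partial\hat c(t)$ because $c\le\hat c$ with equality at $t$. For any $y\in\partial\hat c(t)$ and $\varepsilon\in(0,1)$, the vector $(1-\varepsilon)y+\varepsilon y'$ is a strictly positive element of $\partial\hat c(t)$. By (\ref{key}) it lies in $\partial c(t)$. Letting $\varepsilon\downarrow0$ gives $y\in\partial c(t)$, so $y$ is strictly positive. Thus the compact set $\partial\hat c(t)$ lies in the open positive orthant. The subdifferential is upper semicontinuous at interior points \citep[Cor.~24.5.1]{R1970}, so the same is true at all nearby points. By (\ref{key}), these points belong to $Z$.

Since $T^\circ$ is connected, $Z=T^\circ$, and by continuity $\hat c=c$ on $T$. At the vertex $t_0=1$, the experiments $P(t)$ and $Q^0$ are garblings of each other. Hence $\widehat\Gamma(Q^0,\bar\nu)=\Gamma(Q^0,\bar\nu)$.

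This holds for every full-support $\bar\nu\in\cB$. These priors form a dense convex subset of $\cB$, because $\mu\in\cB$. By continuity, $\Gamma(Q^0,\cdot)$ is concave on $\cB$. Every informative experiment is a limit of strictly positive informative ones, and $\Gamma=-\zeta I$ for uninformative experiments. So $\Gamma$ is prior-concave on $\cB$.\eproof

\subsection{Proof of Theorem \ref{small}}

Lemmas~\ref{phidual} and~\ref{menu} and the minimax theorem give
\[
D(\rho)=\min_{\nu\in\cB_\rho}\{V(\nu)+\kappa(I(\nu)-\rho)\}=\max_P\min_{\nu\in\cB_\rho}\{F(P,\nu)+\kappa(I(\nu)-\rho)\}.
\]
Since $I\le\rho$ on $\cB_\rho$, we get $D(\rho)\le\upsilon^\star(\rho)\le\min_{\cB_\rho}V$.

If $\rho\ge\rho_0$, then $\nu^\circ\in\cB_\rho$ and $D(\rho)=V(\nu^\circ)-\kappa(\rho-\rho_0)$. If $\rho<\rho_0$, let $\nu$ minimize the convex function $V+\kappa I$ on $\cB_\rho$. On the segment from $\nu$ to $\nu^\circ$, this function never exceeds its value at $\nu$. The segment contains a point $\nu'$ with $I(\nu')=\rho$, and then $D(\rho)=V(\nu')$. In both cases (\ref{sandwich}) follows.
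\smallskip

For the last assertion, regularity implies that $\mu$ is interior to $\cB_{\bar\rho}$ within the simplex, that $I$ vanishes only at $\mu$, and that $I$ has zero derivative there along the simplex. So if $\rho_0=0$, the payoffs lie in the closed set $E$ of payoffs for which $\mu$ minimizes $V+\kappa I$ on $\cB_{\bar\rho}$. For payoffs in $E$, the function $F+\kappa I$ has a saddle point of the form $(P^\star,\mu)$. Then $P^\star$ is optimal under $\mu$, and $F(P^\star,\cdot)$ has zero derivative at $\mu$ along the simplex.

The value $V(\mu)$ is convex in the payoffs, and each optimal rule gives a subgradient $(\mu p_a)_a$. The optimal rule is therefore unique for almost all payoffs. Fix such payoffs. Adding $g\in\RR^\Theta$ to every $u_a$ leaves the optimal rule unchanged and adds $\langle g,\nu\rangle$ to $F$. The zero-derivative condition determines $g$ up to a constant, so the shifts $g$ that lead into $E$ lie on a line in $\RR^\Theta$. As $m\ge2$, Fubini's theorem shows that $E$ is null.\eproof

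\subsection{Proof of Proposition \ref{tsallis}}

For strictly positive $y$, with $\gamma=y/|y|$, and for $z\in\RR^\Theta$, differentiation gives
\[
K_z(y)\triangleq\frac{d^2}{ds^2}G_q(y+syz)\Big|_{s=0}=q|y|\sum_\theta\gamma(\theta)^q\big(z(\theta)-\EE_\gamma[z]\big)^2 .
\]
This formula also holds for $q=1$. Let $P$ and $\nu$ be strictly positive. Every direction along the simplex has the form $\nu z$ with $\EE_\nu[z]=0$, and the second derivative of $C_q(P,\cdot)$ in that direction is
\begin{equation}\label{second}
\sum_aK_z(\nu p_a)-K_z(\nu).
\end{equation}
By continuity, it suffices to test concavity at such $P$ and $\nu$. We also record that if $P$ reveals the cell of a partition $\Pi$, then
\begin{equation}\label{partition}
C_q(P,\nu)=\frac1{q-1}\sum_{S\in\Pi}\big(\nu(S)^{1-q}-1\big)\sum_{\theta\in S}\nu(\theta)^q .
\end{equation}

\emph{Part (a).} Take $\Pi=\{S,S^c\}$ with $S=\{1,2\}$. At every full-support $\nu$, the second derivative of (\ref{partition}) in the direction $\one_{\{1\}}-\one_{\{2\}}$ is
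\begin{equation}\label{convexdir}
q\big(\nu(S)^{1-q}-1\big)\big(\nu(1)^{q-2}+\nu(2)^{q-2}\big)>0 .
\end{equation}

\emph{Part (b).} Mutual information is prior-concave, and (a) covers $q>1$. So let $q<1$. The function $K_z$ is homogeneous of degree one, and it does not change when a constant is added to $z$. By (\ref{second}), $C_q$ is prior-concave if and only if every $K_z$ is superadditive, that is, concave on the open simplex.

Fix a full-support $\nu$, normalize $\EE_\nu[z]=0$, and let $\sum_\theta d(\theta)=0$. Put $w\triangleq dz/\nu$ and $\bar w\triangleq\EE_\nu[w]$. Then $K_z(\nu+sd)=q\sum_\theta(\nu+sd)^q(z-s\bar w)^2$. Its second derivative at $s=0$ is $q\Phi_\nu(w)$, where
\[
\Phi_\nu(w)\triangleq\sum_\theta\nu(\theta)^q\big[-q(1-q)w(\theta)^2-4q\bar w\,w(\theta)+2\bar w^2\big].
\]

We claim that every $w$ without zero entries arises from some $(d,z)$. Let $e\triangleq\nu^2w$. It suffices to find $Y$ without zero entries such that $\sum_jY_j=0$ and $\sum_je_j/Y_j=0$, since we may then take $z=Y/\nu$ and $d=e/Y$. After relabeling states and possibly changing the sign of $e$, assume $e_1,e_2>0$. Set
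\[
Y_1=s,\quad Y_2=1-s,\quad Y_3=-\delta\operatorname{sign}(e_3),\quad Y_j=-\frac{1+Y_3}{m-3}\ \ (j\ge4).
\]
As $\delta\downarrow0$, we have $\sum_{j\ge3}e_j/Y_j\to-\infty$. The function $e_1/s+e_2/(1-s)$ takes all sufficiently large values on $(0,1)$, which proves the claim. By density, $C_q$ is prior-concave if and only if $\Phi_\nu\le0$ on $\RR^\Theta$ for every full-support $\nu$.

If $\bar w=0$, then $\Phi_\nu(w)\le0$. Otherwise scale $w$ so that $\bar w=1$, and complete the square:
\[
\Phi_\nu(w)=\frac{2(1+q)}{1-q}\sum_\theta\nu(\theta)^q-q(1-q)\sum_\theta\nu(\theta)^q\Big(w(\theta)+\frac2{1-q}\Big)^2 .
\]
By the Cauchy--Schwarz inequality, the minimum of the last sum subject to $\bar w=1$ is $\big(\frac{3-q}{1-q}\big)^2/\sum_\theta\nu(\theta)^{2-q}$. Hence $C_q$ is prior-concave if and only if (\ref{threshold}) holds with ``$\le$''.

Write $q=1-\varepsilon$. Let $L$ and $L'$ be independent copies of $-\log\nu(\theta)$ with $\theta\sim\nu$. The product in (\ref{threshold}) is $\EE\cosh(\varepsilon(L-L'))$. After subtracting $1$ and dividing by $\varepsilon$, the condition becomes
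\[
\Lambda_m(\varepsilon)\triangleq\max_\nu\frac{\EE\cosh(\varepsilon(L-L'))-1}{\varepsilon}\le\frac{2-3\varepsilon-\varepsilon^2}{2(2-\varepsilon)}.
\]
The function $\Lambda_m$ is continuous and nonnegative on $(0,1)$, and the power series of $\cosh$ shows that $\Lambda_m(\varepsilon)/\varepsilon$ is nondecreasing. So $\Lambda_m$ is nondecreasing and tends to $0$ at $0$. The right side decreases strictly from $1/2$ to $-1$. There is thus a unique crossing $\varepsilon_m=1-q_m$, and the condition holds exactly for $\varepsilon\le\varepsilon_m$.

Finally let $\ell=\log m$. For $s\ge0$ we have $\Pr(L>\ell+s)\le e^{-s}$. Splitting $L$ as $\min(L,\ell)+(L-\ell)_+$ gives $\Var L\le(\ell/2+\sqrt2)^2$. A prior with mass $1/2$ on one state and equal masses on the others has $\Var L=\log^2(m-1)/4$. Now take $\varepsilon=b/\ell^2$ with $b>0$ fixed. The tail bound and the inequality $0\le\cosh x-1-x^2/2\le x^4e^{|x|}/24$ give
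\[
\EE\cosh(\varepsilon(L-L'))-1=\varepsilon^2\Var L+O(\varepsilon^4\ell^4)
\]
uniformly in $\nu$ as $m\to\infty$. So $\Lambda_m(b/\ell^2)\to b/4$, while the right side tends to $1/2$. It follows that $\varepsilon_m\ell^2\to2$.
\smallskip

\emph{Part (c).} The positive semidefinite matrix $\Sigma_\gamma=\operatorname{diag}(\gamma)-\gamma\gamma^\top$ has absolute row sums $2\gamma(\theta)(1-\gamma(\theta))\le1/2$. For $q=2$, therefore, $K_z(\gamma)=2\|\Sigma_\gamma z\|_2^2\le z^\top\Sigma_\gamma z=\Var_\gamma z$. By the law of total variance, (\ref{second}) is at most $\Var_\nu z$. This is the second derivative of $I$ in the same direction, so $\zeta\ge1$ suffices.

Conversely, let $\nu(1)=\nu(2)=\delta$. Then (\ref{convexdir}) equals $2/\delta-4$, while the second derivative of $I$ in that direction is $2/\delta$. Letting $\delta\downarrow0$ shows that $\zeta\ge1$ is necessary.
\smallskip

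\emph{Part (d).} Expression (\ref{second}) is at most $4qm\|z\|_\infty^2$ for every $P$. For regular $\phi$, the ball $\cB_{\bar\rho}$ shrinks to $\{\mu\}$ as $\bar\rho\downarrow0$. On a small enough ball, the second derivative of $I$ in the direction $\nu z$, namely $\sum_\theta\phi''(\nu/\mu)\nu^2z^2/\mu$, is at least a positive constant times $\|z\|_\infty^2$. So a finite $\kappa$ exists. Each $C_q(P,\cdot)$ is smooth at full-support priors, because the zero entries of $\nu p_a$ do not vary with $\nu$ there.\eproof

\subsection{Proof of Theorem \ref{hard}}

We reduce from \textsc{Partition}, which is NP-complete \citep{Karp1972}: given positive integers $k_1,\ldots,k_N$, decide whether $\sum_j\pm k_j=0$ for some choice of signs.

We may assume that $\max_jk_j\le2\min_jk_j$ and that $N$ exceeds any prescribed constant. Indeed, pad an instance of $r$ numbers with zeros to $2r'$ numbers, where $r'\ge r$, and add to each number one plus the original total. A balanced split of the new numbers has $r'$ of them on each side, so it balances the original numbers. Conversely, a balanced split of the original numbers can be completed with the padding.
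\smallskip

\emph{Step 1 (states).} Let $k=\sum_jk_j$, $f=1/(2N)$, and $K=N^2$. The states form $N$ cells, and there is one action per cell. Cell $j$ contains one \emph{free} state of benchmark mass $\mu_j=k_j/(2k)\in[f/2,2f]$. It also contains $K$ \emph{high} states and $K$ \emph{low} states, each of benchmark mass $f/(2K)$.

Let $P^\circ$ be the rule that chooses the action of the true cell. Let $\cB^\circ$ be the face of (\ref{box}) on which the high states are at their upper bounds and the low states are at their lower bounds. A point of $\cB^\circ$ is given by free masses $t_j\in[\mu_j/2,3\mu_j/2]\subseteq[f/4,3f]$ with $\sum_jt_j=1/2$. By (\ref{partition}), on this face $C_q(P^\circ,\nu)=\sum_j\psi(t_j)$, where
\[
\psi(t)=\frac{\big((t+f)^{1-q}-1\big)\big(t^q+\beta K^{1-q}f^q\big)}{q-1},\qquad\beta=\frac{3^q+1}{4^q}.
\]
For $r\in[1/4,3]$,
\[
\psi''(rf)=\frac qf\,\frac{r^{q-2}+\beta K^{1-q}}{(1+r)^{1+q}}-q(rf)^{q-2}.
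\]
Uniformly in $r$, the first term has order $N$ if $q>1$ and order $N^{3-2q}$ if $q<1$. The second has the smaller order $N^{2-q}$. So we may assume $\psi''\ge2$ on $[f/4,3f]$.
\smallskip

\emph{Step 2 (the gap).} Let $\alpha_j+s_jt$ be the chord of $\psi$ over $[\mu_j/2,3\mu_j/2]$. Writing $t_j$ for the mass that $\nu$ gives to the $j$th free state, put
\[
F_0(P,\nu)\triangleq\sum_j(\alpha_j+s_jt_j)-C_q(P,\nu),\qquad v_0\triangleq\min_{\nu\in\cB^\circ}F_0(P^\circ,\nu).
\]
Let $d_j$ be the distance from $t_j$ to the nearer endpoint of its interval. On $\cB^\circ$,
\[
F_0(P^\circ,\nu)\ge\sum_j\Big(t_j-\frac{\mu_j}2\Big)\Big(\frac{3\mu_j}2-t_j\Big)\ge\frac f4\sum_jd_j,
\]
and $F_0(P^\circ,\nu)=0$ if all $d_j$ vanish. Any choice of endpoints sums to $1/2+\sum_j\pm k_j/(4k)$. If a partition exists, then $v_0=0$. If none exists, then $\sum_jd_j\ge1/(4k)$ throughout $\cB^\circ$, and $v_0\ge\omega\triangleq f/(16k)$.
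\smallskip

\emph{Step 3 (penalties).} Let
\[
e_1(\nu)\triangleq\sum_{\theta\text{ high}}\big(\tfrac32\mu(\theta)-\nu(\theta)\big)+\sum_{\theta\text{ low}}\big(\nu(\theta)-\tfrac12\mu(\theta)\big),
\]
and let $e_2(P,\nu)$ be the probability of choosing the action of a wrong cell. Each $\nu\in\cB_\rho$ is within $e_1(\nu)$ of $\cB^\circ$ in the maximum norm. To see this, move the high and low states to their bounds, and then adjust the free masses within their intervals to restore their total to $1/2$. Also, with $\underline\mu=\min_\theta\mu(\theta)$, we have $e_2(P,\nu)\ge\frac12\underline\mu\|P-P^\circ\|_\infty$ on $\cB_\rho$.

Choose $R\ge\max|F_0|$, and choose $\delta>0$ so that $F_0$ changes by at most $\omega/8$ when each entry of $(P,\nu)$ changes by at most $\delta$. Put $L=4R/(\delta\underline\mu)$. The added terms $e_1$ and $e_2$ are expected payoffs, as is $\sum_j(\alpha_j+s_jt_j)$. So there are payoffs for which
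\[
F=F_0+Le_1-Le_2 .
\]

Evaluate any $P$ at the prior that attains $v_0$. If $\|P-P^\circ\|_\infty\le\delta$, then $F\le v_0+\omega/8$. Otherwise $F\le R-2R\le v_0$. Next evaluate $P^\circ$ at any $\nu\in\cB_\rho$. If $e_1(\nu)\le\delta$, then $F\ge v_0-\omega/8$. Otherwise $F\ge-R+4R\ge v_0$. Hence $|\upsilon^\star-v_0|\le\omega/8$.
\smallskip

\emph{Step 4 (size).} There are $N(1+2N^2)$ states. The map $(t,y)\mapsto t^qy^{1-q}$ is H\"older continuous on $0\le t\le y\le1$, with exponent and constant depending only on $q$. The numbers $|\alpha_j|$ and $|s_j|$ are bounded by polynomials in $N$. So rational $R$, $\delta$, and $L$ of polynomial bit length can be computed.

Since $q$ is a fixed rational, the payoffs can be rounded to rationals within $\omega/8$ in polynomial time. After rounding, $|\upsilon^\star-v_0|\le\omega/4$. An estimate of $\upsilon^\star$ within $\varepsilon=\omega/8$ is then at most $3\omega/8$ if a partition exists, and at least $5\omega/8$ otherwise.\eproof

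\end{document}
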